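# Logarithmic Depth for Parametric $p$-Laplace Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how deep a neural network must be to solve the $p$-Laplace equation on a cube when the right-hand side depends affinely on arbitrarily many parameters. We prove that depth $O(\log(1/\varepsilon))$ and size $\varepsilon^{-O(1)}$ suffice for accuracy $\varepsilon$, for every $p\in(1,\infty)$ and without regularity assumptions on the solution. The networks evaluate determinants instead of imitating an iteration. Conversely, for $p\ne2$ the equation simulates logarithmic-space computations in three space dimensions and Boolean formulas in two. Hence logarithmic depth is optimal from dimension three on, unless logarithmic space has threshold circuits of polynomial size and sublogarithmic depth. If $\mathsf{TC}^0\neq\mathsf{NC}^1$, bounded depth suffices exactly when $p=2$ or the domain is an interval. In all other cases, we show unconditionally that one hidden layer requires size $\exp(\varepsilon^{-c})$.

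## 1 Introduction

Many partial differential equations are posed in two or three space dimensions but depend on a large number of parameters. One network that receives both the parameters and the point in space can represent the whole family of solutions. Its size measures the cost of a query, and its depth is the number of steps that must be carried out one after another.

The paper *Breaking the Curse of Dimensionality for Parametric Elliptic PDEs*, called the source paper below, studies this approach for the $p$-Laplacian; see also Kaltenbach & Zeinhofer (2022). It shows that energy minimization inherits the approximation power of the ansatz class. Rates then follow if the solution is assumed to be very smooth or of Barron regularity. This leaves open which architectures the equation itself demands.

For uniformly elliptic problems, a linearly convergent iteration needs only logarithmically many steps. The $p$-Laplacian degenerates where the gradient vanishes, and the general iteration bounds known to us are powers of $1/\varepsilon$. Does the degeneracy force networks to be that deep? Or does bounded depth suffice for affine data, as it does for $p=2$? Our contributions are the following:

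- Logarithmic depth and polynomial size always suffice, independently of the number of parameters.
- For $p\ne2$, a smooth affine right-hand side can program the equation to carry out Boolean computations. This gives a matching conditional lower bound in dimension at least three, and an unconditional lower bound for shallow networks.

## 1.1 Main Result and Related Work

Let $\Omega=(0,1)^d$, let $\mathcal P=(-1,1)^N$ carry the uniform probability measure, and put $q=p/(p-1)$. Let $\boldsymbol u^*$ be a weak solution of

$$-\operatorname{div}\big(|\nabla_x\boldsymbol u^*|^{p-2}\nabla_x\boldsymbol u^*\big)=\boldsymbol f(\tau,x):=f_0(x)+\sum_{j=1}^N\tau_jf_j(x)\quad\text{in }\mathcal P\times\Omega\tag{1}$$

with homogeneous Neumann conditions, where all $f_j$ have mean zero. We call $\boldsymbol f$ *admissible* if $\sum_j\|f_j\|_{L^q(\Omega)}\le1$, and *$k$-smooth* if even $\sum_j\|f_j\|_{C^k(\overline\Omega)}\le1$.

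Networks are fully connected and use the $\mathrm{ReLU}^2$ activation of the source paper. The *depth* is the number of hidden layers. The *size* is the least common bound for the number of hidden neurons and the moduli of all weights and biases. A network $\boldsymbol v$ is *$\varepsilon$-accurate* if $\|\nabla_x\boldsymbol v-\nabla_x\boldsymbol u^*\|_{L^p(\mathcal P\times\Omega)}\le\varepsilon$.

**Theorem 1.** *Let $p\in(1,\infty)$ and $d,k\in\mathbb N$.*

*(i) There is $C=C(p,d)$ such that for all $\varepsilon\in(0,\frac12)$, all $N$ and all admissible $\boldsymbol f$, some network $\boldsymbol v$ of depth at most $C\log(1/\varepsilon)$ and size at most $\varepsilon^{-C}$ satisfies*
$$\sup_{\tau\in\mathcal P}\|\nabla_x\boldsymbol v(\tau,\cdot)-\nabla_x\boldsymbol u^*(\tau,\cdot)\|_{L^p(\Omega)}\le\varepsilon .$$

*Now let $p\neq2$ and $d\ge2$.*

*(ii) Suppose that, for some constant $C$ and some function $L$, every $k$-smooth $\boldsymbol f$ admits for every $\varepsilon\in(0,\frac12)$ an $\varepsilon$-accurate network of size at most $\varepsilon^{-C}$ and depth at most $L(\varepsilon)$. Then, for some $A>0$, the product of $n$ permutations of $r$ letters can be computed by threshold circuits of size polynomial in $n$ and depth $O(L(n^{-A}))$. Here $r=n$ if $d\ge3$, and $r=5$ if $d=2$.*

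*(iii) There is $c>0$ such that for every sufficiently small $\varepsilon$ there is a $k$-smooth $\boldsymbol f$ with $N\le1/\varepsilon$ for which every $\varepsilon$-accurate network of depth one has size at least $\exp(\varepsilon^{-c})$.*

**Optimality of Logarithmic Depth.** All circuit classes in this paper are non-uniform. Multiplying $n$ permutations of $n$ letters is complete for logarithmic space under bounded-depth reductions, see Cook & McKenzie (1987); Immerman & Landau (1995). Thus, for $d\geq3$, depth $o(\log(1/\varepsilon))$ in (i) would give polynomial-size threshold circuits of depth $o(\log n)$ for all of logarithmic space. To our knowledge, no such circuits are known.

**Failure of Bounded Depth.** The case $r=5$ is complete for $\mathsf{NC}^1$ by Barrington (1989). So for $p\ne2$ and $d\ge2$, bounded depth would imply $\mathsf{TC}^0=\mathsf{NC}^1$. An unconditional statement would be a breakthrough in circuit complexity: the proof of (i) needs unbounded depth only to evaluate determinants, so it would place the determinant outside $\mathsf{TC}^0$.

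**Related Work** Expression rates for linear parametric equations are given in Kutyniok et al. (2022) and Marcati & Schwab (2024). The closest non-linear result is Marwah et al. (2023), extending Chen et al. (2021). It unrolls preconditioned gradient descent and needs two-sided bounds on the Hessian of the energy density, which fail for $p\ne2$. For the $p$-Laplacian and its discrete versions, the general guarantees of Adil et al. (2019), Diening et al. (2020) and Loisel (2020) involve polynomially many consecutive linear solves.

Lanthaler & Stuart (2023) prove exponential lower bounds for specially constructed operators. Rezaei & Wojtowytsch (2026) separate one hidden layer from deeper networks for certain variational problems. We know of no published lower bound on growing depth for the $p$-Laplacian. The link between depth separation and threshold circuits is developed in Vardi et al. (2021).

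Our upper bound adapts the algebraic approach to matchings and flows of Lovász (1979), Karp et al. (1986) and Mulmuley et al. (1987). Its discretization follows the idea of Bourgain et al. (2001). Hertrich & Sering (2021) argue that *exact* maximum flows probably have no networks of polynomial size and polylogarithmic depth; we need only polynomial accuracy.

Resistor graphs are a classical model of high-contrast media (Borcea & Papanicolaou, 1998), and Scellier & Mishra (2023) prove universality for resistor networks containing diodes and amplifiers. Equation (1) offers neither a coefficient nor such components, so we must produce all contrast from the right-hand side.

**Notation** We write $\mathrm{poly}(n)$ for a quantity bounded by $Cn^C$, where $n\geq2$. Constants depend only on $p,d,k$ and, in (ii), on the assumed exponent. Put $\varphi_p(a)=|a|^{p-2}a$, so that $\varphi_q=\varphi_p^{-1}$. The estimate behind the natural distance (source paper, Lemmas 11 and 12) reads

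$$B(a,z):=\tfrac1p|a+z|^p-\tfrac1p|a|^p-\varphi_p(a)\cdot z\ \asymp\ (|a|+|z|)^{p-2}|z|^2.\tag{2}$$

A threshold circuit consists of Boolean gates $\mathbf 1[\sum w_iy_i\ge w_0]$ with polynomially bounded integer weights. We use two known facts.

- **(T1)** Sums of many binary integers, products of two, and comparisons have threshold circuits of bounded depth and polynomial size (Chandra et al., 1984).
- **(T2)** The determinant of an $m\times m$ matrix is an entry of a product of $\mathrm{poly}(m)$ matrices of dimension $\mathrm{poly}(m)$, whose entries are $0$, $\pm1$ or signed entries of the given matrix, in a fixed pattern (Mahajan & Vinay, 1997). Multiplying along a binary tree gives threshold circuits of depth $O(\log m)$ and size polynomial in the input length.

## 2 Proof of the Main Result

Both directions compare (1) with the $p$-Laplacian on a graph. All comparisons rest on the following consequence of (2).

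**Lemma 2** (Stability). *Let $X$ be a closed subspace of a vector-valued $L^p$-space. For $g\in X^*$, let $\xi_g$ minimize $\mathcal E_g(\xi)=\frac1p\|\xi\|^p-\langle g,\xi\rangle$ over $X$. Put $\theta=1/\max\{p,2\}$. If $\|g\|$, $\|\tilde g\|$ and $\mathcal E_g(\xi)$ are at most $K$, then*
$$\|\xi-\xi_g\|\le\mathrm{poly}(K)\big(\mathcal E_g(\xi)-\mathcal E_g(\xi_g)\big)^\theta,\qquad\|\xi_{\tilde g}-\xi_g\|\le\mathrm{poly}(K)\|\tilde g-g\|^\theta .$$

*Proof.* All three vectors have norm $\mathrm{poly}(K)$. By optimality, $\mathcal E_g(\xi)-\mathcal E_g(\xi_g)=\int B(\xi_g,\xi-\xi_g)$. The first bound follows from (2), directly if $p\ge2$ and by Hölder's inequality otherwise. The second follows from the first and $\mathcal E_g(\xi_{\tilde g})-\mathcal E_g(\xi_g)\le\langle\tilde g-g,\xi_{\tilde g}-\xi_g\rangle$. $\square$

A *resistor graph* is a connected loopless multigraph with conductances $c_e>0$ and vertex sources $b_i$ of sum zero. Its *potential* $U(b)$ minimizes
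$$G_b(U)=\frac1p\sum_ec_e|\delta_eU|^p-b\cdot U$$
and vanishes at a fixed vertex $o$. Here $\delta_eU$ is the difference of $U$ along $e$. The graph has *size at most $n$* if it has at most $n$ vertices and $n$ edges, $c_e\in[1/n,n]$, and $|b|_1\le n$. If $b$ is affine in $\tau$, the last bound refers to the sum of the norms of its coefficient vectors. Summing differences along paths shows that Lemma 2 controls potentials in the maximum norm, up to constants and factors $\mathrm{poly}(n)$.

### 2.1 Proof of the Upper Bound

Finite element energies are in general not graph energies, since $|\nabla v|^p$ couples more than two nodes. We therefore use differences in many directions.

**Lemma 3** (Reduction to a Graph). *For every large integer $R$ there are a graph with conductances, of size $\mathrm{poly}(R)$, and linear maps $f\mapsto b(f)$ and $U\mapsto JU$ with the following properties. We have $|b(f)|_1\le2^d\|f\|_{L^q}$. The function $JU$ is a tensor-product quadratic spline of mesh size $R^{-5}$, whose B-spline coefficients are averages of entries of $U$. If $f$ has mean zero and $\|f\|_{L^q}\le1$, the corresponding Neumann solution $u$ satisfies*
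$$\|\nabla JU(b(f))-\nabla u\|_{L^p(\Omega)}\le cR^{-\theta}.$$

*Proof.* See Appendix A.1. $\square$

**Proposition 4** (Potentials in Logarithmic Depth). *Fix a graph with conductances, of size at most $n$. There is a network of depth $O(\log n)$ and size $\mathrm{poly}(n)$ that maps every $b$ with sum zero and $|b|_1\le n$ to a vector within $1/n$ of $U(b)$ in the maximum norm.*

*Proof.* Let $M$ be a large power of $n$ and $K=4nM$. In Steps 1–4, assume that $Mb$ is integral and $|b|_1\le4n$.

**Step 1: a flow problem.** By convex duality,
$$\Psi(b):=-\min G_b=\min_\sigma\sum_e\gamma_e(\sigma_e),\qquad\gamma_e(s)=\tfrac1qc_e^{1-q}|s|^q,$$
where $\sigma$ ranges over the flows with net outflow $b$. The optimal flow runs from higher to lower potential. It is therefore acyclic, and $|\sigma_e|\le|b|_1\le K/M$.

Replace each edge $e$ by $K$ arcs of capacity one in each direction. Give the $j$-th arc the cost $\lceil M^2(\gamma_e(\frac jM)-\gamma_e(\frac{j-1}M))\rceil$. Let $w$ be the least cost of an integral flow with net outflow $Mb$. The costs are nonnegative and nondecreasing in $j$, so $w\ge M^2\Psi(b)$. Conversely, the optimal $\sigma$ gives a fractional flow $M\sigma$, and minimum-cost flow problems with integral data have integral optima. Linear interpolation of $\gamma_e$ and rounding each contribute an error $\mathrm{poly}(n)/M$. Thus
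$$0\le M^{-2}w-\Psi(b)\le\mathrm{poly}(n)/M,\tag{3}$$
with a polynomial independent of $M$.

**Step 2: a matching problem.** Create a row for each arc, located at its head, and $K+Mb_i$ extra rows at each vertex $i$. Create a column for each arc, located at its tail, and $K$ extra columns at each vertex. The number $m$ of rows equals the number of columns and does not depend on $b$.

A row may be matched to any column at the same vertex, at the cost of that column's arc, or at cost zero for an extra column. The row of an arc may also be matched to the column of the same arc, at cost zero. In a perfect matching, the arcs not matched to themselves form a flow with net outflow $Mb$. Every integral flow arises in this way. Hence $w$ is the least cost of a perfect matching.

**Step 3: a determinant.** Form the matrix with entry $\rho_{ij}t^{\mathrm{cost}(i,j)}$ for permitted pairs and zero otherwise. The lowest power of $t$ in its determinant is $t^w$. Its coefficient is a nonzero polynomial of degree $m$ in $\rho$, since distinct matchings give distinct monomials.

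There are at most $(2K+1)^n$ inputs $b$. The product of the corresponding polynomials is nonzero at some point with coordinates in $\{0,\dots,m(2K+1)^n\}$. Fix this $\rho$, and let $t=2^\Lambda$ exceed the moduli of all coefficients of all the determinants, where $\Lambda=\mathrm{poly}(n)$ is a power of two. Then $w=\lfloor v_2/\Lambda\rfloor$, where $v_2$ is the number of trailing binary zeros of the determinant.

The entries have $\mathrm{poly}(n)$ bits, and the location of each extra row is found by comparisons with partial sums of $K+Mb_i$. By (T1) and (T2), a threshold circuit of depth $O(\log n)$ and size $\mathrm{poly}(n)$ computes $w$.

**Step 4: potentials.** The function $\Psi$ is convex with gradient $U(b)$. Hence $\eta^{-1}[\Psi(b+\eta(e_i-e_o))-\Psi(b)]$ lies between $U_i(b)$ and $U_i(b+\eta(e_i-e_o))$. Choose first $1/\eta$ and then $M$ as large powers of $n$. By Lemma 2 and (3), parallel copies of the circuit compute $U(b)$ within $1/(3n)$ whenever $|b|_1\le2n$. We keep $O(\log n)$ output digits per entry.

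**Step 5: real inputs.** The function $s(y)=2y_+^2-4(y-\frac12)_+^2+2(y-1)_+^2$ takes values in $[0,1]$, equals $0$ for $y\le0$ and equals $1$ for $y\ge1$. It implements threshold gates exactly on Boolean inputs.

For real $b$, put $S_i=M(b_1+\dots+b_i)$ and $S_0=0$. For each shift $\lambda\in\{0,\frac1T,\dots,\frac{T-1}T\}$, define
$$\tilde b_i=M^{-1}\big(\lfloor S_i+\lambda\rfloor-\lfloor S_{i-1}+\lambda\rfloor\big).$$
This vector has sum zero and $|\tilde b-b|_1\le n/M$. So $|U(\tilde b)-U(b)|_\infty\le1/(3n)$ if $M$ is large enough.

The units $s(T(S_i+\lambda-l)+1)$, for integers $|l|\le Mn+1$, give $\lfloor S_i+\lambda\rfloor$ in unary unless $S_i+\lambda\in(-\frac1T,0)+\mathbb Z$. For each $i$ this excludes at most one shift. Run the circuit for all $T$ shifts and average the results. At most $n$ shifts are excluded. Their outputs are still bounded by a $\mathrm{poly}(n)$ independent of $T$, because all gate values lie in $[0,1]$. A large power $T$ of $n$ completes the proof. $\square$

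*Proof of Theorem 1 (i).* Take $R$ of order $\varepsilon^{-1/\theta}$, so that the error in Lemma 3 is at most $\varepsilon/2$. Since $\|\nabla JU\|_{L^p}\le cR^5|U|_\infty$, it suffices to apply Proposition 4 with $n$ a large power of $R$. The input $b(\boldsymbol f(\tau,\cdot))$ is affine in $\tau$, with bounded coefficients, and is absorbed into the first layer. Univariate quadratic splines, products and the identity are represented exactly by $\mathrm{ReLU}^2$ layers. So evaluating $JU$ at $x$ adds bounded depth and polynomial size. $\square$

### 2.2 Proof of the Lower Bounds

A *switching graph* has two terminals, and each edge carries a test $\tau_j>0$ or $\tau_j<0$. It computes the function $\chi:\mathcal P\to\{0,1\}$ that equals $1$ when the terminals are joined by edges whose tests hold. A Boolean formula over AND, OR and literals gives a series–parallel switching graph.

**Proposition 5** (Resistors as Switches). *Let $p\ne2$, and let $\chi$ be computed by a switching graph with at most $n$ edges. There is a resistor graph of size $\mathrm{poly}(n)$, with sources affine in $\tau$ and with vertices $s,t$, such that*
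$$\|U_s-U_t-(1-\chi)\|_{L^1(\mathcal P)}\le1/n.$$
*It is series–parallel if the switching graph is.*

*Proof.* See Appendix A.2. $\square$

For cubes $Q,Q'\subset\Omega$, let $\ell(v)$ be the mean of $v$ over $Q$ minus its mean over $Q'$.

**Proposition 6** (Emulation of Graphs). *Let $p\ne2$ and $d\ge2$. Consider a resistor graph of size at most $n$ with affine sources and vertices $s,t$, series–parallel if $d=2$. There are a $k$-smooth $\boldsymbol f$, congruent axis-parallel cubes $Q,Q'$ of side at least $1/\mathrm{poly}(n)$, and numbers $a,a_0$ of modulus $\mathrm{poly}(n)$ such that*
$$|a\,\ell(\boldsymbol u^*(\tau,\cdot))-a_0-(U_s-U_t)(\tau)|\le1/n\qquad\text{for all }\tau\in\mathcal P.$$

*Proof.* See Appendix A.3. $\square$

Combine these propositions with Poincaré's inequality and rename $a,a_0$. We obtain an exponent $A_0$ and, for each such $\chi$, a $k$-smooth $\boldsymbol f$ for which every $n^{-A_0}$-accurate $\boldsymbol v$ satisfies
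$$\|a\,\ell(\boldsymbol v)-a_0-\chi\|_{L^1(\mathcal P)}\le3/n.\tag{4}$$

*Proof of Theorem 1 (ii).* **Step 1: a hard function.** Let $m=\lceil\log_2(100nr^2)\rceil$ and $N=nrm$. Read the signs of $\tau$ as $n$ lists of $r$ integers with $m$ bits each. Let $\sigma_i(l)$ be the rank of the $l$-th entry in list $i$, with ties broken by position. Ties have probability at most $1/200$. Put
$$\chi(\tau)=\mathbf 1[\sigma_n\cdots\sigma_1(1)\le r/2].$$

This function of the signs is computable in logarithmic space, hence by a deterministic branching program of size $\mathrm{poly}(n)$. For every input, the active edges of such a program form a forest with exactly one sink in each tree. So the undirected graph of the program, with the start and the accepting sink as terminals, is a switching graph for $\chi$. For $r=5$, the function has formulas of logarithmic depth, and hence a series–parallel switching graph of size $\mathrm{poly}(n)$.

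Apply (4) with a bound $n'=\mathrm{poly}(n)\ge1600$ for the number of edges. The hypothesis supplies a network $\boldsymbol v$ of size $\mathrm{poly}(n)$ and depth at most $L=L(n^{-A})$, for suitable $A$. We may assume $L\le\log_2n$, since otherwise multiplying the permutations along a binary tree proves the claim.

**Step 2: point values.** Replace the means in $\ell$ by averages over randomly shifted grids of mesh size $h$. By Poincaré's inequality on the grid cells, the expected change in $a\ell(\boldsymbol v)$ is at most $\mathrm{poly}(n)h$ in $L^1(\mathcal P)$. So some affine combination $Y(\tau)$ of $\mathrm{poly}(n)$ values $\boldsymbol v(\tau,x_l)$, with coefficients of modulus $\mathrm{poly}(n)$, satisfies $\|Y-\chi\|_{L^1}\le4/n'$. Call $\tau$ *good* if $|Y(\tau)-\chi(\tau)|<1/4$. Good points have measure at least $0.99$.

All values in the network have modulus at most $n^{O(2^L)}$, and rounding errors are amplified by a factor of the same form. Thus fixed-point arithmetic with $\mathrm{poly}(n)$ bits evaluates $Y$ within $1/4$. By (T1), this takes a threshold circuit of depth $O(L)$ and size $\mathrm{poly}(n)$. Rounding its output gives $\chi(\tau)$ at every good point.

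**Step 3: arbitrary inputs.** We use the randomization of Kilian (1988). Given $\pi_1,\dots,\pi_n$, put $\Pi=\pi_n\cdots\pi_1$. Draw independent uniform permutations $\rho_1,\dots,\rho_n$ and put $\rho_0=\mathrm{id}$. The permutations $\sigma_i=\rho_i\pi_i\rho_{i-1}^{-1}$ are independent and uniform, with product $\rho_n\Pi$.

For each $i$, draw a uniform set of $r$ distinct $m$-bit integers and arrange it according to $\sigma_i$. Draw the moduli $|\tau_j|$ uniformly. The resulting $\tau$ is uniform conditioned on the absence of ties. It is therefore good with probability at least $0.98$. Moreover,
$$\chi(\tau)=y_{\Pi(1)},\qquad\text{where }y_l:=\mathbf 1[\rho_n(l)\le r/2].$$
For $l\ne l'$, we have $y_l\ne y_{l'}$ with probability at least $1/2$.

Perform $\mathrm{poly}(n)$ independent trials. By Hoeffding's inequality and a union bound, the random choices can be fixed so that two properties hold. First, for each of the $(r!)^n$ inputs, at least $9/10$ of the trials are good. Second, the strings of values $y_l$ and $y_{l'}$ differ in at least $2/5$ of the trials whenever $l\ne l'$.

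Then $\Pi(1)$ is the only $l$ whose string agrees with the computed one in at least $9/10$ of the positions. Forming $\tau$ from the $\pi_i$ consists of table look-ups, and decoding consists of counting. Both take bounded depth. The other values of $\Pi$ are obtained in parallel by composing $\pi_1$ with transpositions. $\square$

*Proof of Theorem 1 (iii).* We follow the correlation argument of Hajnal et al. (1993). Let $N=2m$ and
$$\chi=\sum_{j\le m}\mathbf 1[\tau_j>0]\,\mathbf 1[\tau_{m+j}>0]\bmod2,\qquad\omega=2\chi-1.$$
The function $\chi$ has a formula of size $O(m^2)$, and $\int\omega\chi\ge1/4$. Orthogonality of the Hadamard matrix gives $|\int_{E\times E'}\omega|\le2^{-m/2}$ for measurable $E,E'\subset(-1,1)^m$.

Consider a half-space $\{\alpha'\cdot\tau'+\alpha''\cdot\tau''>\beta\}$. Split each factor into $K$ sets of equal measure, ordered by $\alpha'\cdot\tau'$ and by $\alpha''\cdot\tau''$, respectively. The half-space cuts at most one product cell on each diagonal. The cells inside it form at most $K$ product sets. Taking $K=\lceil2^{m/4}\rceil$, the integral of $\omega$ over the half-space has modulus at most $K2^{-m/2}+2/K\le4\cdot2^{-m/4}$.

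Since $y_+^2=\int_0^\infty2s\,\mathbf 1[y>s]\,ds$, a network of depth one and size $S$ is, for each $x$, a superposition of half-space indicators of total mass $\mathrm{poly}(m)S^4$. Testing (4), with $n\geq24$, against $\omega$ gives
$$\tfrac18\le\mathrm{poly}(m)\,S^4\,2^{-m/4}.$$
Choose $m$ to be a small power of $1/\varepsilon$. $\square$

**Remark 7** (Barron Regularity). A function of Barron norm $S$ is also such a superposition, of mass $\mathrm{poly}(m)S$. So in (iii), every $\varepsilon$-accurate function has Barron norm at least $\exp(\varepsilon^{-c})$. For large $k$, the data have bounded Barron norm, because each term $\tau_jf_j$ is a smooth function of $d+1$ variables.

## 3 Examples

Two examples show that the assumptions $p\ne2$ and $d\ge2$ are necessary in (ii).

**Example 1** For $p=2$, the map $b\mapsto U(b)$ is linear. Proposition 4 is not needed, and Lemma 3 yields bounded depth and polynomial size.

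**Example 2** For $d=1$, we have $\partial_x\boldsymbol u^*=\varphi_q(\boldsymbol\sigma)$ with $\boldsymbol\sigma=-\int_0^x\boldsymbol f$. The function $\boldsymbol\sigma$ is affine in $\tau$, bounded by one and uniformly Hölder continuous in $x$. Approximate $\varphi_q$ by one hidden layer, interpolate piecewise linearly in $x$, and integrate. This gives depth two and polynomial size.

**Discussion** Theorem 1 concerns representation. The exponent $C$ is large, and we do not claim that training finds these networks. The lower bounds apply to every training method. In the plane a small gap remains: five-letter permutations can be multiplied in depth $O(\log n/\log\log n)$, so our reduction cannot exclude a saving of a factor $\log\log(1/\varepsilon)$ there.

## A Proofs

### A.1 Proof of Lemma 3

Extend $f$ and $u$ by even reflection to the torus $(\mathbb R/2\mathbb Z)^d$. There, $u$ minimizes $E(v)=\frac1p\|\nabla v\|^p-\int fv$, where $\|\cdot\|$ is the $L^p$-norm. Put $m=R^3$ and $h=R^{-5}$. Identify a function $U$ on the lattice of mesh size $h$ with the function that is constant on the cells centered at the lattice points. Define
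$$D_zU=\frac{U(\cdot+hz)-U}h,\qquad[U]^p=\nu\sum_{z\in\mathbb Z^d,\ 0<|z|\le R}\|D_zU\|^p,\qquad\nu^{-1}=R^{d+p}\int_{|y|<1}|y_1|^p\,dy .$$
Then $G(U)=\frac1p[U]^p-\int fU$ is the energy of a resistor graph of size $\mathrm{poly}(R)$, whose sources $b(f)$ are the cell integrals of $f$. A Riemann sum estimate gives
$$\nu\sum_z|z\cdot\xi|^p=(1+O(1/R))|\xi|^p\qquad\text{uniformly in }\xi\in\mathbb R^d.\tag{5}$$

If $U$ consists of the cell averages of $u$, then $\|D_zU\|\le\|z\cdot\nabla u\|$ and $\|U-u\|\le ch$. Hence
$$\min G\le E(u)+c/R.\tag{6}$$

Now let $U$ be arbitrary. Averaging $\|D_{e_i}U\|\le\|D_{z+e_i}U\|+\|D_zU\|$ over $|z|\le R-1$ gives $\|D_{e_i}U\|\le cR[U]$. Let $\bar U$ be the average of $U(\cdot+hz)$ over $z\in\{0,\dots,m-1\}^d$. Let $JU$ be the combination of centered tensor-product quadratic B-splines with coefficients $\bar U$. By Jensen's inequality, $J$ is a contraction in $L^p$, and it commutes with $D_z$.

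Derivatives of a spline are splines whose coefficients are differences. Also $\|D_{e_j}\bar W\|\le2\|W\|/(mh)$ for every $W$. Therefore
$$\|\nabla^2JU\|\le\frac{cR}{mh}[U],\qquad\|JU-U\|\le cmh\max_i\|D_{e_i}U\|\le\frac cR[U].$$
For $|z|\le R$, Taylor's formula yields
$$\|z\cdot\nabla JU\|\le\|D_zJU\|+hR^2\|\nabla^2JU\|\le\|D_zU\|+c[U].$$
Since $\nu\sum_z1\le cR^{-p}$, Minkowski's inequality and (5) give $\|\nabla JU\|\le(1+c/R)[U]$. Consequently
$$E(JU)\le G(U)+c(1+[U]^p)/R.$$
The minimizer of $G$ satisfies $[U]^p=\int f(U-JU)+\int fJU\le c[U]$, so $[U]\le c$. By (6), $E(JU)\le E(u)+c/R$, and Lemma 2 concludes the proof. $\square$

### A.2 Proof of Proposition 5

**Step 1: elements.** A *basic element* is an edge of conductance $c$ with sources $-g(\tau)$ and $g(\tau)$ at its terminals, where $g$ is affine. Suppose an external current $I$ passes through it and the potential drops by $V$. Kirchhoff's law, which is the Euler–Lagrange equation of $G_b$, reads
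$$I=C(V):=c\varphi_p(V)+g(\tau).$$
An *element* is built from basic elements by series and parallel connections, adding sources where vertices merge. Parallel connections add the characteristics $C$, and series connections add their inverses. So every characteristic is an increasing homeomorphism of $\mathbb R$. If $aa'>0$, then $aC(a'\,\cdot)$ is again a characteristic: multiply all conductances by $|a||a'|^{p-1}$ and all sources by $a$.

**Step 2: generators.** An element is a *current generator* of quality $T$ for a function $g:\mathcal P\to\mathbb R$ if $|C(V)-g(\tau)|\le1/T$ for all $\tau$ and $|V|\le T$. It is a *voltage generator* if $C^{-1}$ has this property. In the following rules, all functions $g$ are bounded by $T$. Each rule produces quality $T$ from generators of quality $\mathrm{poly}(T)$, and multiplies the size by at most $\mathrm{poly}(T)$.

(a) An affine $g$ whose coefficients have absolute sum at most $T$ has a current generator. Take a basic element with $c=T^{-p}$.

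(b) Suppose at most $T$ functions have generators of the same kind. Then so does any linear combination with coefficients bounded by $T$. Discard coefficients of modulus below $T^{-4}$, rescale, and connect in parallel or in series, respectively.

(c) Connect a voltage generator for $g$, of quality $T'$, in series with an edge of conductance one. The inverse characteristic is $\varphi_q(I)+g+O(1/T')$ for $|I|\le T'$. If $T'$ is a large power of $T$, monotonicity gives
$$|C(V)-\varphi_p(V-g)|\le1/T\qquad\text{for }|V|\le T.\tag{7}$$
Replacing $V$ by $V/\mathrm{poly}(T)$ yields a current generator for $-\varphi_p(g)$. Symmetrically, a current generator for $g$ yields a voltage generator for $-\varphi_q(g)$.

We nest only a bounded number of these rules, so all sizes remain polynomial.

**Step 3: a step function.** As $p\ne2$, one of $\varphi_p,\varphi_q$ is $\psi(y)=\operatorname{sign}(y)|y|^\alpha$ with $0<\alpha<1$. Fix a smooth nondecreasing $H$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

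The derivative $\psi'=\alpha|y|^{\alpha-1}$ is a Riesz kernel. Hence $\psi'*\kappa=H'$ for a constant multiple $\kappa$ of $(-\Delta)^{\alpha/2}H'$. This function is Lipschitz continuous and $O(|s|^{-1-\alpha})$. Integration gives
$$H(y)=\int_{\mathbb R}\big[\psi(y-s)-\psi(-1-s)\big]\kappa(s)\,ds.$$
For $|y|\le T$, the integrand is $O(T/s^2)$ when $|s|\ge2T$, and it is $\alpha$-Hölder continuous in $s$ with constant $\mathrm{poly}(T)$. Truncation and Riemann sums therefore approximate $H$ within $1/T$ on $[-T,T]$ by a constant plus $\mathrm{poly}(T)$ shifts of $\psi$. All shifts and coefficients are polynomially bounded. By homogeneity of $\psi$, the same holds for $H(\lambda\,\cdot)$ with $1\le|\lambda|\le\mathrm{poly}(T)$.

If $p>2$, then $\psi=\varphi_q$, and rules (a), (c), (b) give voltage generators for $H(\lambda\tau_j)$.

If $p<2$, these rules give voltage generators for $\varphi_q(\tau_j)-s$. Since now $\psi=\varphi_p$, rules (c), (b) give current generators for $H(\lambda\varphi_q(\tau_j))$. A further conversion gives voltage generators for $\varphi_q(H(\lambda\varphi_q(\tau_j)))$.

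In both cases, for either test on $\tau_j$, we obtain voltage generators of any polynomial quality for a function $g:\mathcal P\to[0,1]$ that equals the indicator of the test whenever $|\tau_j|\ge1/T$.

**Step 4: a switch.** Let $\delta$ be a small inverse power of $T$. By (7), there is an element with $|C(V)-\varphi_p(V-g)|\le\delta^p$ for $|V|\le1$. Then
$$S(V)=\delta^{-p/2}\big[C(\delta V)-C(-\delta V)\big]$$
is a characteristic, and it is exactly odd. For $0\le V\le1$, up to an error of at most $2\delta^{p/2}$,
$$S(V)=2\delta^{(p-2)/2}V^{p-1}\ \text{ if }g=0,\qquad S(V)\asymp\delta^{(2-p)/2}V\ \text{ if }g=1.$$
Since $p\ne2$, we can choose $\delta$ so that $S(1/T)>1$ in one state (*closed*) and $S(1)\le1/T$ in the other (*open*). Using the opposite test if $p<2$, we arrange that the switch is closed when the given test holds and open when it fails, provided $|\tau_j|\ge1/T$.

**Step 5: the graph.** Put a switch on every edge of the switching graph. Join the terminals $s,t$ by an additional edge of conductance one, add sources $1$ and $-1$ there, and discard loops and components not containing the terminals.

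All characteristics are odd and increasing. So the current flows downhill and decomposes into paths from $s$ to $t$ of total value one. Hence all currents are at most one, and all voltage drops are at most $V_0:=U_s-U_t\in[0,1]$.

Outside a set of $\tau$ of measure $n/T$, every switch is in its intended state. If $\chi=1$, a path of closed switches gives $V_0\le n/T$. If $\chi=0$, consider the vertices joined to $s$ by closed switches. Only open switches and the additional edge leave this set, so $\varphi_p(V_0)\ge1-n/T$. Taking $T=cn^2$ with large $c$ proves the claim. $\square$

### A.3 Proof of Proposition 6

By dilation and homogeneity, it suffices to work on $\Omega=(0,4n+1)^d$ and to achieve $\sum_j\|f_j\|_{C^k}\le\mathrm{poly}(n)$.

**Step 1: layout.** The graph is a minor of the grid $\{0,\dots,2n\}^d$. That is, its vertices correspond to disjoint connected sets of grid points, and its edges to distinct grid edges between these sets.

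For $d\ge3$, represent vertex $i$ by the line $\{(i,y,0)\}$. If the $e$-th edge joins $i<j$, add $\{(x,e,1):i\le x\le j\}$ to the set of $i$ and use the grid edge from $(j,e,1)$ to $(j,e,0)$. For $d=2$, draw the series–parallel graph inductively in a rectangle whose left and right columns belong to the terminals. After extending terminal sets to match sizes, place rectangles side by side for series connections and stack them for parallel connections.

Divide $\Omega$ into unit cubes. Represent the grid point $z$ by the cube with index $2z$, and a grid edge by the cube between its endpoints. Vertex $i$ becomes a face-connected union $V_i$ of cubes. Edge $e$ becomes a cube $Q_e$, with local coordinates $(x_1,x')\in(0,1)^d$, where $x_1$ runs along the edge. Fix a cube $Q_i\subset V_i$, and write $\bar w_i$ for the mean of $w$ over $Q_i$.

For small $\eta>0$, define a scale $\mu$, boxes $R_e\subset Q_e$ and a set $Z$ as follows.

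- If $p<2$, put $\mu=\eta$, $R_e=\{x_2<\mu c_e\}$ and $Z=\bigcup_iV_i\cup\bigcup_eR_e$.
- If $p>2$, put $\mu=1/\eta$, $R_e=\{x_1<t_e\}$ with $t_e^{1-p}=\mu c_e$, and $Z=\Omega\setminus\big(\bigcup_iV_i\cup\bigcup_e(Q_e\setminus R_e)\big)$.

Let $\Delta$ be the difference of the means of $w$ over the two faces of $R_e$ orthogonal to the $x_1$-axis. In both cases, Jensen's inequality gives
$$\int_{R_e}|\nabla w|^p\ge\mu c_e|\Delta|^p,\tag{8}$$
with equality for affine functions of $x_1$.

**Step 2: contrast from the right-hand side.** Let $u_0$ be the distance to $Z$ in the maximum norm. Almost everywhere, $\nabla u_0=0$ on $Z$ and $|\nabla u_0|=1$ off $Z$. For large $\Lambda$, consider the right-hand side
$$v\mapsto\Lambda^{p-1}\int_\Omega\nabla u_0\cdot\nabla v+\mu\,b(\tau)\cdot\bar v.\tag{9}$$
It vanishes on constants. Its solution is $\Lambda u_0+w^*$, where $w^*$ minimizes
$$\mathcal A(w)-b\cdot\bar w,\qquad\mathcal A(w):=\mu^{-1}\int_\Omega B(\Lambda\nabla u_0,\nabla w).$$
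On $Z$, the integrand is $\frac1p|\nabla w|^p$. Off $Z$, by (2), it is at most $c\Lambda^{p-2}|\nabla w|^2$ if $p<2$, and at least $c^{-1}\Lambda^{p-2}|\nabla w|^2$ if $p>2$. Thus $\Omega\setminus Z$ acts as an insulator or as a perfect conductor, respectively.

Let $\gamma$ be a small inverse power of $n$. In Steps 3 and 4, we choose first $1/\eta$ and then $\Lambda$ as large powers of $n$. The polynomials in Steps 3–5 do not depend on $\gamma,\eta,\Lambda$.

**Step 3: upper bound.** Let $U=U(b)$. We construct $W$ with $\bar W=U$ and
$$\mathcal A(W)\le\frac1p\sum_ec_e|\delta_eU|^p+\gamma.\tag{10}$$
Every integer point is a corner of exactly one cube with even indices. Assign to it the value $U_i$ if that cube lies in $V_i$, and zero otherwise. The multilinear interpolant $W_0$ equals $U_i$ on $V_i$, is an affine function of $x_1$ on $Q_e$, and has gradient bounded by $\mathrm{poly}(n)$.

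If $p<2$, take $W=W_0$. The contribution to $\mathcal A$ from outside the boxes $R_e$ is at most $\mathrm{poly}(n)\mu^{-1}\Lambda^{p-2}$.

If $p>2$, put $\rho=\eta^{1/p}$. Let $\zeta(x')$ be a cutoff that equals one on $(0,1)^{d-1}$, vanishes at distance $\rho$ from it, and has gradient $O(1/\rho)$. With $\delta_e$ oriented along $x_1$, put
$$W=W_0+\sum_e\delta_eU\,\zeta(x')\big(\min\{x_1/t_e,1\}-x_1\big),$$
where each summand is extended by zero for $x_1\notin(0,1)$. Outside $Q_e$, the $e$-th summand meets only cubes with at least two odd indices, and these lie in $Z$. Thus $\nabla W=0$ off $Z$, and $W$ is an affine function of $x_1$ on $R_e$. The contribution from outside the boxes is at most
$$\mathrm{poly}(n)\,\mu^{-1}\big(1+\rho\mu+\rho^{1-p}\big)\le\mathrm{poly}(n)\,\eta^{1/p}.$$
In both cases, equality in (8) gives (10).

**Step 4: lower bound.** Every $w\in W^{1,p}(\Omega)$ satisfies
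$$c_e^{1/p}|\delta_e\bar w|\le\Big(\mu^{-1}\int_{R_e}|\nabla w|^p\Big)^{1/p}+\gamma(1+\mathcal A(w)).\tag{11}$$
By (8), it suffices to compare each face mean with the corresponding $\bar w_i$.

If $p<2$, the face has area $\mu c_e$ and lies on a cube of $V_i$. Traces of $W^{1,p}$-functions lie in $L^{p_1}$, where $p_1=p(d-1)/(d-p)>p$. Together with Poincaré's inequality along chains of cubes, this bounds the discrepancy by
$$\mathrm{poly}(n)\,\mu^{-1/p_1}\|\nabla w\|_{L^p(V_i)}\le\mathrm{poly}(n)\,\eta^{1/p-1/p_1}\mathcal A(w)^{1/p}.$$

If $p>2$, each face lies on a cube of the corresponding $V_i$ or is joined to one through $Q_e\setminus R_e$. The discrepancy is at most
$$\mathrm{poly}(n)\|\nabla w\|_{L^2(\Omega\setminus Z)}\le\mathrm{poly}(n)\big(\mu\Lambda^{2-p}\mathcal A(w)\big)^{1/2}.$$
This proves (11).

**Step 5: comparison.** Comparing $w^*$ with zero and using (11), we find
$$\mathcal A(w^*)\le b\cdot\bar w^*\le\mathrm{poly}(n)\big(\mathcal A(w^*)^{1/p}+\gamma(1+\mathcal A(w^*))\big).$$
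For small $\gamma$, this gives $\mathcal A(w^*)\le\mathrm{poly}(n)$. Then (11), minimality and (10) yield
$$G_b(\bar w^*)\le\mathcal A(w^*)-b\cdot\bar w^*+\mathrm{poly}(n)\gamma\le G_b(U)+\mathrm{poly}(n)\gamma.$$
By Lemma 2, we can choose $\gamma$ so that $\bar w^*_s-\bar w^*_t$ is within $1/(2n)$ of $U_s-U_t$ for all $\tau$. Take $Q=Q_s$, $Q'=Q_t$ and $a_0=\Lambda\ell(u_0)$.

**Step 6: smooth data.** Up to a null set, $Z$ is a union of $\mathrm{poly}(n)$ boxes. So $\nabla u_0$ is locally constant off $\mathrm{poly}(n)$ hyperplanes. Cutting off near $\partial\Omega$ and mollifying at scale $h$ gives $X\in C_c^\infty(\Omega)^d$ with
$$\|X-\nabla u_0\|_{L^q}\le\mathrm{poly}(n)h^{1/q},\qquad\|X\|_{C^{k+1}}\le ch^{-k-1}.$$
Approximate $\mathbf 1_{Q_i}$ in the same way by smooth functions $\zeta_i$ of integral one, and put
$$\boldsymbol f=-\Lambda^{p-1}\operatorname{div}X+\mu\sum_ib_i(\tau)\zeta_i .$$
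This function is affine in $\tau$ and has mean zero. It differs from (9) by $\mathrm{poly}(n)h^{1/q}$ in the dual norm. By Lemma 2 and Poincaré's inequality, a choice $h=1/\mathrm{poly}(n)$ changes $\ell$ of the solution by at most $1/(2n)$. Finally, $\sum_j\|f_j\|_{C^k}\le\mathrm{poly}(n)$, and the normalization of $\boldsymbol f$ produces the factor $a$. $\square$

## B Parametric Exponents

The source paper also treats the exponent as a parameter. This does not change the order of the depth.

**Proposition 8.** *If $\sum_j\|f_j\|_{L^\infty}\le1$, Theorem 1 (i) holds for a single network that receives $p\in[p^-,p^+]\subset(1,\infty)$ as an additional input, with $C=C(p^-,p^+,d)$.*

*Proof.* The constants in (2) and Lemma 3 are uniform on $[p^-,p^+]$. For fixed $R$, the graph and the maps $b$ and $J$ do not depend on $p$. On polynomially bounded potentials, the graph energy is $\mathrm{poly}(n)$-Lipschitz in $p$. By Lemma 2, we may therefore round $p$ to a grid of $\mathrm{poly}(n)$ values. Do this together with the rounding in Step 5 of Proposition 4, which excludes at most one more shift. Run the circuits for all grid values in parallel and select the appropriate output. $\square$
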